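\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\sm}{\mathsf m}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xs}{X^\star}
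\newcommand{\us}{u^\star}
\newcommand{\zs}{\zeta^\star}

\title{Second-Order Optimality in Data-Driven Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sala\v{c}, Kupper and Sutter showed that a penalized minimax problem yields the pointwise smallest certificate for a data-driven decision, among continuous rules that meet a risk constraint asymptotically. We impose their entropic constraint exactly at every sample size $n$, admit all measurable and randomized rules, and determine the optimal certificates up to an error $o(1/n)$. The data may be finite state, Gaussian or Markovian. With no smoothness of the cost, the asymptotic certificate cannot be undercut by more than order $1/n$, outside a null set of distributions. Under a local nondegeneracy condition, we find the exact coefficient of $(\log n)/n$ and characterize all attainable terms of order $1/n$ by a Kraft-type inequality. Pareto dominance survives at order $(\log n)/n$. At order $1/n$ it survives precisely when the worst-case model determines the observation, and the optimal correction is then an explicit log-determinant. This is the case for every strictly convex expected loss on a finite alphabet with a concave penalty. For regret, dominance can be lost in a phase transition.
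\end{abstract}

\section{Introduction}
A decision maker who wishes to minimize $g(x,\theta)$ over $x\in\cX$ usually knows the model $\theta\in\Theta$ only through a statistic $Z_n$ of $n$ observations. The function $g$ may be a cost $c$ or the regret $c(x,\theta)-\min_y c(y,\theta)$. Together with a decision $X_n$ she reports a \emph{certificate} $U_n$, that is, an upper confidence bound for $g(X_n,\theta)$. Given a penalty function $\ell$ and a rate $r>0$, Sala\v{c}, Kupper and Sutter \cite{SKS} require that
\begin{equation}\label{eq:con}
\frac1n\log\E_\theta\big[\exp\big(n\,\ell(g(X_n,\theta)-U_n)\big)\big]\le-r,\qquad\forall\theta\in\Theta,
\end{equation}
hold in the limit $n\to\infty$. Let $\cI$ be the rate function of $Z_n$. Their main theorem (Theorems 2.5 and 3.2 of the July 2025 version) states that the value
\begin{equation}\label{eq:ustar}
\us(z)=\min_{x\in\cX}\max_{\theta\in\Theta}\big\{g(x,\theta)-\ell^{-1}(\cI_\theta(z)-r)\big\}
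\end{equation}
and the minimizer $\Xs(z)$ form a Pareto dominant pair. It is asymptotically feasible, and every asymptotically feasible pair $(X,u)$ of continuous functions satisfies $u\ge\us$.

The limit hides a factor $e^{o(n)}$ in the expectation, and $(\Xs,\us)$ need not satisfy \eqref{eq:con} at a given sample size. How much must be added to $\us$? Can a rule do better if it is discontinuous, randomized or dependent on $n$? Is there still a single best rule?

We answer these questions by showing that the best rules which satisfy \eqref{eq:con} for \emph{every} $n$ have the expansion
\begin{equation}\label{eq:exp}
U_n=\us(Z_n)+\frac{\gamma(z)}{n}\log\frac n{2\pi}+\frac{v(z)}n+o_P\Big(\frac1n\Big),
\end{equation}
where $z$ is the limit of $Z_n$. Both coefficients are read off from the maximizers $T_i(z)$ in \eqref{eq:ustar}, the \emph{worst-case models}. If $z$ has $k$ degrees of freedom and $\tau_i(z)$ is the sensitivity of $\us(z)$ to the rate required of $T_i(z)$, then
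\[
\gamma(z)=\frac12\sum_i\tau_i(z)\big(k-\operatorname{rank}T_i'(z)\big).
\]
The possible functions $v$ correspond to the ways in which each model can divide its risk budget among the observations at which it is worst-case. A smallest $v$ exists exactly when nothing has to be divided.

\paragraph{Related work.}
The search for a least conservative rule under an exponential guarantee goes back to Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK} and Sutter, Van Parys and Kuhn \cite{SVK}. Bennouna and Van Parys \cite{BV} treat other speeds of decay, and Henkes, van Parys and Zwart \cite{HVZ} treat capital buffers. These works prescribe the exponent of the guarantee. The closest work is the December 2026 revision of \cite{SKS}. It adds finite-sample feasible certificates under quantitative Laplace bounds, and compares them with classes of competitors under additional assumptions. We are not aware of earlier matching bounds for \eqref{eq:con} at either order in \eqref{eq:exp}.

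Constraint \eqref{eq:con} says that a certain random variable is an e-variable for each $\theta$. Certificates built from e-variables and confidence sets are studied by Gr\"unwald \cite{G} and by Andrews and Chen \cite{AC}. Hao and Gr\"unwald \cite{HG} compute the power of e-variables for exponential families up to $o(1)$. In their testing problem, which involves no decision, universal inference loses an avoidable term $\frac k2\log n$. Corrections of order $1/n$ to the mean of an in-sample cost are the subject of \cite{ILW}.

Several of our tools are classical. Theorem~\ref{thm:general}(a) is the method of mixtures \cite{Rob}. Lower bounds for almost every parameter follow the pattern of Le Cam \cite{LC} and Rissanen \cite{Ris}, and our use of Laplace's method follows Clarke and Barron \cite{CB}. The Jacobian in the optimal correction is analogous to the one in Ramer's change of variables formula \cite{Ram}. Our nondegeneracy condition and its genericity are adapted from semi-infinite programming \cite{HK,JZ}.

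\paragraph{Contribution.}
The main results are the following.
\begin{enumerate}
\item For every continuous $g$ that is convex in $x$, no feasible rule undercuts $\us$ by more than order $1/n$, for almost every distribution (Theorem~\ref{thm:general}).
\item Where \eqref{eq:ustar} is nondegenerate, we characterize all attainable expansions \eqref{eq:exp} (Theorem~\ref{thm:main}). Nondegeneracy is generic for analytic problems on polytopes (Proposition~\ref{prop:generic}).
\item We give a necessary and sufficient condition for Pareto dominance at order $1/n$, and the dominant correction in closed form (Theorem~\ref{thm:dom}).
\item We verify this condition for all strictly convex expected losses on a finite alphabet with a concave penalty (Proposition~\ref{prop:loss}), and we exhibit a phase transition for regret.
\end{enumerate}
These conclusions use more than the abstract Laplace principle of \cite{SKS}, which carries no information beyond the exponent. We treat smooth penalties and the entropic and robust entropic criteria, for a class of processes that includes the finite state, Gaussian and Markov models of \cite{SKS}.

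\paragraph{Structure.}
Section~\ref{sec:main} states the problem and the three theorems. Section~\ref{sec:gen} discusses distributional uncertainty and genericity, and Section~\ref{sec:ex} works out examples. The theorems are proved in Section~\ref{sec:proofs}, and the supporting results in the Appendix.

\paragraph{Notation.}
Smooth means $C^\infty$, and submanifolds are embedded. We write $\mathring A$ for the interior of $A$, $\cH^s$ for Hausdorff measure and $|y|_H^2=y^\top Hy$. Determinants of quadratic forms are taken in orthonormal bases and equal $1$ in dimension zero. The symbols $O_P,o_P$ denote orders in probability, and $c_0,C$ are positive constants that may change between occurrences.

\section{Problem Statement and Main Results}\label{sec:main}
Let $Z_n$ take values in a Borel subset $\cZ$ of a Euclidean space. Let $L$ be an affine subspace of dimension $k\ge1$ with $\cO:=L\cap\mathring\cZ\ne\emptyset$, and let $\bar z$ be the orthogonal projection of $z$ onto $L$. For independent data $L$ is the whole space, and a proper subspace is needed only for Markov chains. The notation $dz$, the volume $|\cdot|$ and the words ``almost every'' (a.e.) refer to Lebesgue measure on $L$. The observations have a law $\Q_\mu$ with $\mu\in\cM$, where $\cO\subseteq\cM\subseteq L$.

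\begin{assumption}[Data process]\label{ass}
There is a lower semi-continuous $D\colon\cZ\times\cM\to[0,\infty]$ such that the following holds.
\begin{enumerate}[label=(\Roman*)]
\item Under $\Q_\mu$, the first $n$ observations have density $e^{-nD(Z_n\|\mu)}$ with respect to a $\sigma$-finite measure $\nu_n$ that does not depend on $\mu$.
\item $D$ is finite on $\cZ\times\cO$, smooth on $\mathring\cZ\times\cO$, infinite on $\mathring\cZ\times(\cM\setminus\cO)$ and continuous on $\mathring\cZ\times\cM$. For $\mu\in\cO$ we have $D(\mu\|\mu)=0$, and the Hessian $V(\mu)^{-1}$ of $D(\cdot\|\mu)$ at $\mu$ along $L$ is positive definite.
\item $|Z_n-\bar Z_n|\le C/n$, and $Z_n\to z$ in $\Q_{z_n}$-probability whenever $z_n\to z$ in $\cO$.
\end{enumerate}
\end{assumption}
For $z$ near $\cO$ we put $V(z):=V(\bar z)$.

\begin{example}[Independent data]\label{ex:iid}
The empirical measure of i.i.d.\ observations in $\{1,\dots,d\}$ satisfies Assumption~\ref{ass}. Here $\cZ=\cM$ is the simplex $\Delta_d$, identified with its first $k=d-1$ coordinates, and $D$ is the relative entropy. The mean of i.i.d.\ $\mathcal N(\mu,\Sigma)$ observations satisfies it with $\cZ=\cM=\R^k$ and $D(z\|\mu)=\frac12|z-\mu|^2_{\Sigma^{-1}}$. In both cases (I) and (II) follow from the form of the likelihood, and (III) from Chebyshev's inequality.
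\end{example}

Let $\Theta$ be a compact metric space and $\sm\colon\Theta\to\cM$ a continuous map whose range meets $\cO$. Usually $\sm$ is the identity. Under the model $\theta$ the data have law $\Q_{\sm(\theta)}$, with expectation $\E_\theta$, and the rate function is $\cI_\theta(z)=D(z\|\sm(\theta))$. Let $\cX$ be a compact convex subset of a normed space, and let $g\colon\cX\times\Theta\to\R$ be continuous and convex in $x$. The penalty $\ell$ is a smooth bijection of $\R$ with $\ell'>0$ and $\ell(0)=0$, extended by $\ell(\infty)=\infty$. This includes $\ell(y)=y/\beta$ and the family $\ell_{\alpha,\beta}^{-1}(y)=(e^{\beta y}-1)/\beta+\alpha y$ of \cite{SKS}. Put
\[
\Psi(x,z,\theta):=g(x,\theta)-\ell^{-1}(\cI_\theta(z)-r),\qquad G(x,z):=\max_{\theta\in\Theta}\Psi(x,z,\theta).
\]
Then $\us(z)=\min_xG(x,z)$, and we let $\Xs$ be a Borel selection of minimizers. The worst-case models at $z$ are the maximizers of $\Psi(\Xs(z),z,\cdot)$.

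\subsection{Problem statement}
A \emph{rule} is a sequence of $\cX\times\R$-valued measurable functions $(X_n,U_n)$ of the first $n$ observations and an independent randomization. It is \emph{feasible} if \eqref{eq:con} holds for every $n$. In that case, under each model $\theta$, the event $g(X_n,\theta)\ge U_n+t$ has probability at most $e^{-n(r+\ell(t))}$. Our aim is to minimize the \emph{excess}
\[
\cE_n:=n\big(U_n-\us(Z_n)\big)
\]
over feasible rules. We begin with bounds that need no further assumption.

\begin{thm}[General bounds]\label{thm:general}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\omega$ be a probability measure on $\cO$ and $\rho_n(z):=\int e^{-nD(z\|\mu)}\omega(d\mu)$. The rule
\begin{equation}\label{eq:mix}
X_n=\Xs(Z_n),\qquad U_n=\max_{\theta\in\Theta}\Big\{g(X_n,\theta)-\ell^{-1}\Big(\cI_\theta(Z_n)-r+\frac{\log\rho_n(Z_n)}n\Big)\Big\}
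\end{equation}
is feasible. If $\omega$ has a positive continuous density, then $\cE_n=O_P(\log n)$ under every $\Q_z$, $z\in\cO$. If moreover $\ell(y)=y/\beta$, then $\cE_n\le\frac{k\beta}2\log n+O_P(1)$.
\item For a.e.\ $z\in\cO$, every feasible rule satisfies
$\lim_{t\to\infty}\limsup_{n\to\infty}\Q_z[\cE_n\le-t]=0$.
\end{enumerate}
\end{thm}
Both a bounded optimal excess and the optimal excess $\frac{k\beta}2\log n$ occur; see Section~\ref{sec:regret}.

\subsection{Optimal certificates}
From now on $\cX\subseteq\R^p$ and $\Theta\subseteq\R^m$. For $\zeta=(x,u,z)$ define the slack
\[
\Phi(\zeta,\theta):=\cI_\theta(z)-r-\ell(g(x,\theta)-u),
\]
and put $\zs(z):=(\Xs(z),\us(z),z)$. The function $\Phi(\zs(z),\cdot)$ is nonnegative and vanishes exactly at the worst-case models.

\begin{definition}[Regular patch]\label{def:patch}
A regular patch is a bounded open set $W\subseteq\mathring\cZ$, together with continuous maps $T_1,\dots,T_J\colon W\to\Theta$ and smooth submanifolds $S_j,F_j$ with $T_j(W)\subseteq S_j\subseteq F_j\subseteq\Theta$, such that the following holds at every $z\in W$.
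\begin{enumerate}[label=(R\arabic*)]
\item $G(\cdot,z)$ has a unique minimizer, and $\Xs$ is Lipschitz near $z$. The worst-case models at $z$ are the $J$ distinct points $T_j(z)$.
\item $g$ and $\sm$ have smooth extensions near $(\Xs(z),T_j(z))$ and $T_j(z)$. The Hessian of $\Phi(\zs(z),\cdot)|_{F_j}$ at $T_j(z)$ is positive definite. For $(\zeta,\theta)$ near $(\zs(z),T_j(z))$, replacing $\theta\in\Theta$ by its nearest point in $F_j$ does not increase $\Phi(\zeta,\theta)$.
\item If $J>1$, then $\Xs(W)$ lies in the relative interior of one face of $\cX$, possibly $\cX$ itself. The gradients of the $g(\cdot,T_j(z))$ at $\Xs(z)$ along this face are affinely independent, and zero is a convex combination of them with weights $w_j(z)>0$. If $J=1$, we put $w_1:=1$.
\end{enumerate}
\end{definition}
One should think of $F_j$ as the face of $\Theta$ that contains $T_j(z)$, and of $S_j$ as the image of $T_j$. The last condition in (R2) is void in the interior of $\Theta$.

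Fix countably many disjoint regular patches, and let $\cR$ be the part of their union that lies in $L$. Nothing is assumed outside these patches. A \emph{branch} is a pair $i=(W,j)$. We write $W_i,T_i,S_i,w_i$ for its data, $s_i:=\dim S_i$, and $\cB(z)$ for the set of branches with $z\in W_i$. Let $A_i(z)$ be the Hessian of $\Phi(\zs(z),\cdot)|_{S_i}$ at $T_i(z)$, and define
\begin{align*}
\tau_i(z)&:=w_i(z)\,(\ell^{-1})'\big(\cI_{T_i(z)}(z)-r\big),&
a_i(z)&:=\big(\det V(z)\det A_i(z)\big)^{-1/2},\\
\tau(z)&:=\sum_{i\in\cB(z)}\tau_i(z),&
\gamma(z)&:=\frac12\sum_{i\in\cB(z)}\tau_i(z)(k-s_i).
\end{align*}

\begin{definition}[Profiles and allocations]
A measurable function $v\colon\cR\to[-\infty,\infty]$ is an \emph{attainable profile} if some feasible rule satisfies
$\Q_z[\cE_n\le\gamma(z)\log\frac n{2\pi}+t]\to1$
for a.e.\ $z\in\cR$ and all real $t>v(z)$. An \emph{allocation} is a family $b$ of Borel functions $b_i\colon W_i\cap L\to[0,\infty)$ such that
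\begin{equation}\label{eq:kraft}
\sum_{i\colon s_i=s}\int_{T_i^{-1}(B)}b_i(z)\,dz\le\cH^s(B)\qquad\text{for all $s$ and all Borel sets }B\subseteq\Theta.
\end{equation}
Its profile is $v_b(z):=\sum_{i\in\cB(z)}\tau_i(z)\log\big(a_i(z)/b_i(z)\big)\in(-\infty,\infty]$.
\end{definition}
The number $b_i(z)$ measures how much of its risk budget the model $T_i(z)$ spends on the observation $z$. The next theorem shows that the Kraft-type inequality \eqref{eq:kraft} is the only restriction.

\begin{thm}[Feasibility and optimality up to $o(1/n)$]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item For every allocation $b$ there is a feasible rule, depending only on $n$ and $Z_n$, such that
\[
\cE_n=\gamma(z)\log\frac n{2\pi}+v_b(z)+o_P(1)\quad\text{under }\Q_z
\]
for a.e.\ $z\in\cR$ with $v_b(z)<\infty$. If $J=1$ on all patches, its decision is $\Xs(Z_n)$.
\item For every feasible rule there is an allocation $b$ such that, for a.e.\ $z\in\cR$ and all $t\in\R$,
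\[
\liminf_{n\to\infty}\Q_z\Big[\cE_n\le\gamma(z)\log\frac n{2\pi}+t\Big]\le\exp\Big(\frac{t-v_b(z)}{\tau(z)}\Big).
\]
\end{enumerate}
Hence $v$ is attainable if and only if $v\ge v_b$ a.e.\ for some allocation $b$.
\end{thm}

\begin{rem}[Exceptional points]
The null set in (b) cannot be removed. If $\omega$ has an atom at $z$, then $\log\rho_n(Z_n)=O_P(1)$ under $\Q_z$. The rule \eqref{eq:mix} therefore has excess $O_P(1)$ at $z$, even if $\gamma(z)>0$.
\end{rem}

\subsection{Pareto dominance}
The maps $T_i$ are locally Lipschitz (Lemma~\ref{lem:local}), so their derivatives $T_i'$ along $L$ exist a.e. We say that the patches have \emph{full rank} if $\operatorname{rank}T_i'=s_i$ a.e.\ for all $i$. An attainable profile is \emph{dominant} if it lies a.e.\ below every attainable profile. This is the notion of optimality of \cite{SKS}, at order $1/n$. Consider the condition
\begin{itemize}
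\item[(U)] $s_i=k$ for all $i$, and after a null set is removed from $\cR$, no model is worst-case at two different points of $\cR$.
\end{itemize}

\begin{thm}[Existence of a dominant rule]\label{thm:dom}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item Every attainable profile exceeds $-\infty$ a.e. If the patches have full rank, a real-valued profile is attainable. In that case $\gamma$ is a.e.\ the smallest possible coefficient of $(\log n)/n$.
\item If {\rm(U)} holds, then $\gamma=0$, and the dominant profile exists and equals
\begin{equation}\label{eq:kappa}
\kappa(z):=-\frac12\sum_{i\in\cB(z)}\tau_i(z)\log\det\big(V(z)\,T_i'(z)^\top A_i(z)\,T_i'(z)\big)\in(-\infty,\infty].
\end{equation}
\item If the patches have full rank and a dominant profile exists, then {\rm(U)} holds.
\end{enumerate}
\end{thm}

\section{Generality of the Setting}\label{sec:gen}
\subsection{Distributional uncertainty}
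In the robust entropic criterion of \cite{SKS}, the decision is evaluated under $\theta$, while the data may come from any law $\theta'$ in a set $\mathcal U(\theta)$. Suppose that the graph $\{(\theta,\theta'):\theta'\in\mathcal U(\theta)\}$ is compact. Take it as the parameter space, with $\sm(\theta,\theta')=\theta'$ and objective $g(x,\theta)$. Then \eqref{eq:con} is the robust constraint, and \eqref{eq:ustar} is the certificate for the robust rate function $\min_{\theta'\in\mathcal U(\theta)}\cI_{\theta'}$. The results of Section~\ref{sec:main} thus apply to this criterion as stated.

\subsection{Generic regularity}
Definition~\ref{def:patch} excludes some problems, for instance those in which a symmetry produces a continuum of worst-case models. Such problems are exceptional in the following sense.

\begin{proposition}[Genericity]\label{prop:generic}
Let $L$ be the whole space, let $\cX$ and $\Theta$ be polytopes, and let $\sm(\Theta)\subseteq\cO$. Suppose that $g$, $\sm$, $\ell$ and $D|_{\cO\times\cO}$ are real analytic. For almost every $y\in\R^p$ and polynomial $q$ of degree at most $3p+5$, the objective $g(x,\theta)+\langle y,x\rangle+q(\theta)$ admits regular patches of full rank with $|\cO\setminus\cR|=0$.
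\end{proposition}
The proof is in the Appendix.

\section{Modeling Examples}\label{sec:ex}
In this section $\sm$ is the identity. For a cost $c$ we write $x_\theta$ for the minimizer of $c(\cdot,\theta)$, $c^\star(\theta)$ for the minimum, and $R(\theta):=-\nabla^2c^\star(\theta)$ where this Hessian exists.

\subsection{Finite state i.i.d.\ process with expected loss}
Let $\Theta=\Delta_d$ and $g(x,\theta)=c(x,\theta)=\sum_{l=1}^dh(x,l)\theta_l$, where $h$ is continuous and strictly convex in $x$. No differentiability of $h$ is required.

\begin{proposition}[Expected loss]\label{prop:loss}
Let $\ell$ be concave, as $\ell_{\alpha,\beta}$ and the linear penalties are. Every $z\in\cO$ has a unique worst-case model $T(z)$, and $T$ is locally Lipschitz and injective. The conclusions of Theorems~\ref{thm:main} and~\ref{thm:dom} hold with $\cR=S_1=\cO$ and $J=1$. In particular $\gamma=0$, and the dominant profile $\kappa$ is attained with the decision $\Xs$.

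If $\ell(y)=y/\beta$ and $c^\star$ is $C^2$ near $\theta=T(z)$, then, with $A=\nabla^2_\theta D(z\|\theta)$,
\begin{equation}\label{eq:loss}
\kappa(z)=\frac\beta2\log\sum_{l=1}^d\frac{\theta_l^2}{z_l}+\beta\log\det\Big(\mathrm{Id}+\frac1\beta A^{-1}R(\theta)\Big).
\end{equation}
\end{proposition}
The proof is in the Appendix. The first term of \eqref{eq:loss} is present even for a fixed decision, and the second is the price of choosing the decision from the data. The term $\frac{(d-1)\beta}2\log n$ in Theorem~\ref{thm:general}(a) is not needed at all. On the other hand, \eqref{eq:loss} is positive whenever $T(z)\neq z$. If this happens on a set of positive measure, the uncorrected pair $(\Xs,\us)$ violates \eqref{eq:con} for infinitely many $n$, since otherwise the zero profile would be attainable.

\paragraph{Newsvendor problem.}
Take $\cX=[0,d]$ and $h(x,l)=p_0x+\rho x^2-p_1\min\{x,l\}$, the loss used in \cite{SKS}, with $\ell(y)=y/\beta$. If $x=\Xs(z)$ is not an integer, then $R(\theta)$ is the form $y\mapsto\frac{p_1^2}{2\rho}(\sum_{l>x}y_l)^2$. Let $m_+$ and $m_-$ be the sums of $\theta_l^2/z_l$ over $l>x$ and over $l<x$. Then \eqref{eq:loss} becomes
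\[
\kappa(z)=\frac\beta2\log(m_++m_-)+\beta\log\Big(1+\frac{p_1^2}{2\rho\beta}\,\frac{m_+m_-}{m_++m_-}\Big).
\]

\subsection{Regret for i.i.d.\ processes}\label{sec:regret}
Consider either model of Example~\ref{ex:iid}, with $\Theta\subseteq\cO$ compact and convex and $g=c-c^\star$. Let $c$ be affine in $\theta$ and strictly convex in $x$, and let $c$ and $\theta\mapsto x_\theta$ be smooth. For $z\in\mathring\Theta$ we have $g(x_z,\theta)\le C|\theta-z|^2$, so $g(x_z,\theta)\le\beta_0D(z\|\theta)$ for a constant $\beta_0$.

Suppose that $\alpha:=\inf(\ell^{-1})'>\beta_0$. Then
\[
\Psi(x_z,z,\theta)\le-\ell^{-1}(-r)-(\alpha-\beta_0)D(z\|\theta),\qquad G(x,z)\ge g(x,z)-\ell^{-1}(-r).
\]
So $\mathring\Theta$ is a regular patch with $\Xs(z)=x_z$, $T(z)=z$, $\tau=(\ell^{-1})'(-r)$ and $A=V^{-1}-R/\tau$. By Theorem~\ref{thm:dom}, the plug-in decision is dominant, and the optimal certificate is
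\[
U_n=-\ell^{-1}(-r)-\frac\tau{2n}\log\det\Big(\mathrm{Id}-\frac{V(z)R(z)}\tau\Big)+o_P\Big(\frac1n\Big).
\]

\paragraph{A phase transition.}
Let the data be $\mathcal N(\theta,\mathrm{Id})$. Let $\cX=\Theta\subset\R^k$ be a simplex with $0\in\mathring\Theta$ and vertices $\theta^0,\dots,\theta^k$ on the unit sphere. Take the mean-variance cost $c(x,\theta)=|x|^2-2\langle x,\theta\rangle$, whose regret is $|x-\theta|^2$, and $\ell(y)=y/\beta$. For $\beta>2$ the previous paragraph applies, and the dominant profile is the constant $-\frac{k\beta}2\log(1-2/\beta)$.

For $\beta<2$ and $z\in\mathring\Theta$, write
\[
\Psi(x,z,\theta)=(1-\beta/2)|\theta|^2+\langle\beta z-2x,\theta\rangle+|x|^2-\beta|z|^2/2+\beta r.
\]
At $x=\beta z/2$ the maximizers are exactly the vertices. If $w_j>0$ are the barycentric coordinates of $\beta z/2$, this point is also the unique minimizer of $\sum_jw_j\Psi(\cdot,z,\theta^j)$. Hence $\Xs(z)=\beta z/2$ and $T_j\equiv\theta^j$. Condition (R2) holds with $S_j=F_j=\{\theta^j\}$, because $\langle\theta^j,\theta^j-\theta\rangle\ge c_0|\theta^j-\theta|$ on $\Theta$. Condition (R3) holds because the gradients are $2(\Xs(z)-\theta^j)$. Thus $\gamma=k\beta/2$. As $\beta$ falls below $2$, the optimal excess jumps from a constant to $\frac{k\beta}2\log n$, and by Theorem~\ref{thm:dom}(c) the dominant profile ceases to exist.

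\subsection{Finite state Markov chain}
Let $Z_n$ be the pair empirical measure of a chain on $\{1,\dots,d\}$ with a fixed initial state. Put $\cZ=\Delta_{d^2}$, let $L$ consist of the matrices with equal row and column marginals, and let $\cM=\cO$, so that $k=d^2-d$. Write $P^z$ for the row normalization of $z$. The chain with transition matrix $P^\mu$ satisfies Assumption~\ref{ass}(I) with $D(z\|\mu)=\sum_{l,l'}z_{ll'}\log(P^z_{ll'}/P^\mu_{ll'})$. Condition (II) holds because $z\mapsto P^z$ is a diffeomorphism from $\cO$ onto the positive stochastic matrices. For (III), the two marginals of $Z_n$ differ by $O(1/n)$, and geometric mixing gives a mean squared error $O(1/n)$ locally uniformly in $\mu$. All three theorems therefore apply.

\section{Proofs}\label{sec:proofs}
Given a rule, put $\zeta_n:=(X_n,U_n,Z_n)$. Let $M_n$ be the image under $\zeta_n$ of the product of $\nu_n$ with the law of the randomization. Under $\Q_\mu$ the law of $\zeta_n$ is $e^{-nD(z\|\mu)}M_n(d\zeta)\le M_n(d\zeta)$, and \eqref{eq:con} is equivalent to
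\begin{equation}\label{eq:load}
\int e^{-n\Phi(\zeta,\theta)}M_n(d\zeta)\le1,\qquad\forall\theta\in\Theta.
\end{equation}
Locally uniformly in $\mu\in\cO$, for $z$ near $\mu$ with $|z-\bar z|\le C/n$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
nD(z\|\mu)=\frac n2|\bar z-\mu|^2_{V(\mu)^{-1}}+O\big(n|\bar z-\mu|^3+|\bar z-\mu|+1/n\big).
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}[Local volume]\label{lem:vol}
For $z\in\cO$ we have $Z_n-z=O_P(n^{-1/2})$ under $\Q_z$. For every compact $K\subseteq\cO$ there is a positive sequence $\sigma_n=o(n^{-1/2})$ such that
\[
\nu_n[\bar Z_n\in Q]=(1+o(1))\Big(\frac n{2\pi}\Big)^{k/2}\det V(z)^{-1/2}\,|Q|,
\]
uniformly over $z\in K$ and axis-parallel cubes $Q\subset L$ of side $\sigma_n$ that contain $z$.
\end{lemma}

\begin{lemma}[Least favorable priors]\label{lem:prior}
Let $B\subset\mathring\cZ$ be a closed ball.
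\begin{enumerate}[label=(\alph*)]
\item Some compact set $\Theta_B\subseteq\sm^{-1}(\cO)$ contains all maximizers of $\theta\mapsto g(x,\theta)-\ell^{-1}(\cI_\theta(z)-r-\delta)$, for all $x\in\cX$, $z\in B$ and $\delta\in[0,1]$.
\item For probability measures $w$ on $\Theta_B$, the functions $u_w(z):=\min_x\int\Psi(x,z,\theta)\,w(d\theta)$ are uniformly bounded in $C^2(B)$, and $\us=\max_wu_w$ on $B$. If $w$ is optimal at $z$ and $x$ minimizes $G(\cdot,z)$, then $x$ minimizes $\int g(\cdot,\theta)\,w(d\theta)$, and $w$ is carried by the maximizers of $\Psi(x,z,\cdot)$.
\item For every feasible rule and $\eta>0$, we have $M_n\{z\in B,\ u\le G(x,z)-\eta\}\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $g$ is bounded, and some $\cI_\theta$ is bounded on $B$. So all maximizers lie in $\Theta_B:=\{\theta:\min_B\cI_\theta\le C\}$ for a large $C$. This set is compact, and $\sm$ maps it into $\cO$ by (II).

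(b) The dependence of $u_w$ on $z$ is through $-\int\ell^{-1}(\cI_\theta(z)-r)\,w(d\theta)$, which gives the bound in $C^2(B)$. The other claims say that $(x,w)$ is a saddle point of $\int\Psi\,dw$, and they follow from Sion's minimax theorem \cite{Sion}.

(c) By uniform continuity there is a finite $\Theta_0\subseteq\Theta_B$ with $\max_{\Theta_0}\Psi\ge G-\eta/2$ on $\cX\times B$. On the set in question, some $\theta\in\Theta_0$ satisfies $u\le\Psi(x,z,\theta)-\eta/2$, and hence $\Phi(\zeta,\theta)\le-c_0$. By \eqref{eq:load}, the set has measure at most $Ce^{-c_0n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
(a) The definition of $U_n$ gives $e^{-n\Phi(\zeta_n,\theta)}\le\rho_n(Z_n)$ for all $\theta$, and $\int\rho_n(Z_n)\,d\nu_n=1$. This proves \eqref{eq:load}. If $\omega$ has a positive continuous density, then \eqref{eq:taylor} yields $c_0n^{-k/2}\le\rho_n(Z_n)\le1$ for $Z_n$ near $z$. By Lemma~\ref{lem:prior}(a), we then have $0\le\cE_n\le-C\log\rho_n(Z_n)$ for large $n$. For the linear penalty, $\cE_n=-\beta\log\rho_n(Z_n)$.

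(b) By Lemma~\ref{lem:prior}(b), $\us$ is locally Lipschitz and locally semiconvex. By Alexandrov's theorem, $\us|_L$ has a second-order expansion at a.e.\ $z_0\in\cO$. Fix such a point, a ball $B$ around it, and a measure $w$ that is optimal at $z_0$. The function $\us-u_w$ is nonnegative and vanishes at $z_0$, so it is $O(|z-z_0|^2)$ on $L$. With (III) and Lemma~\ref{lem:vol} we obtain
\begin{equation}\label{eq:touch}
\us(Z_n)-u_w(Z_n)=O_P(1/n)\quad\text{under }\Q_{z_0}.
\end{equation}
Let $0<t\le n$, $z\in B$ and $u\le u':=u_w(z)-t/n$. For any $x$, the function $Y(\theta):=n(\Psi(x,z,\theta)-u')$ has $w$-mean at least $t$. Since $Y/n$ and $\cI_\theta(z)$ are uniformly bounded on $\Theta_B$ and $\ell'>0$, we have $-n\Phi(\zeta,\theta)\ge c_0Y(\theta)$ whenever $Y(\theta)\ge0$, with $c_0$ independent of $t$ and $n$. Jensen's inequality gives
\[
\int e^{-n\Phi(\zeta,\theta)}w(d\theta)\ge\int e^{c_0Y}dw-1\ge e^{c_0t}-1.
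\]
Integrating \eqref{eq:load} against $w$ now yields $\Q_{z_0}[Z_n\in B,\ U_n\le u_w(Z_n)-t/n]\le(e^{c_0t}-1)^{-1}$. Together with \eqref{eq:touch}, this proves the claim.
\end{proof}

The next lemma contains the local analysis for both parts of Theorem~\ref{thm:main}. Its error terms are uniform in $z,z',\zeta,\theta$ whenever those in the hypotheses are.

\begin{lemma}[Local structure]\label{lem:local}
Let $\eps>0$ and $z_0\in\cR$. For every sufficiently small open ball $W$ centered at $z_0$ there are disjoint neighborhoods $N_i\subseteq\Theta$ of the sets $T_i(\overline W)$, $i\in\cB(z_0)$, and compact sets $S_i'$ with $T_i(\overline W)\subseteq S_i'\subseteq S_i\cap N_i$, such that the following holds for $z\in W$.
\begin{enumerate}[label=(\alph*)]
\item $T_i$ and $\tau_i$ are Lipschitz on $\overline W$, and $\Xs(z)$ minimizes $\sum_iw_i(z)g(\cdot,T_i(z))$.
\item Let $\delta_i(\zeta):=\min_{S_i'}\Phi(\zeta,\cdot)$. If $\zeta=\zs(z)+o(1)$, then $\delta_i(\zeta)=o(1)$, and for every continuous $f>0$ on $\Theta$,
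\[
\int_{S_i'}fe^{-n\Phi(\zeta,\cdot)}d\cH^{s_i}\ge(1-o(1))\,f(T_i(z))\Big(\frac{2\pi}n\Big)^{s_i/2}\frac{e^{-n\delta_i(\zeta)}}{\sqrt{\det A_i(z)}}.
\]
\item There are kernels $\varphi_{n,i}\ge0$ on $N_i\times S_i'$ with $\int_{S_i'}\varphi_{n,i}(\theta,\cdot)\,d\cH^{s_i}\le1+\eps$ and the following property. Given $\alpha_i=O(\log n/n)$ and $n$ large, there is a decision $x=\Xs(z)+O(\log n/n)$ such that $\zeta=(x,\ \us(z)+\sum_j\tau_j(z)\alpha_j,\ z)$ satisfies
\[
e^{-n\Phi(\zeta,\theta)}\le(1+o(1))\Big(\frac{2\pi}n\Big)^{s_i/2}\frac{e^{-n\alpha_i}}{\sqrt{\det A_i(z)}}\,\varphi_{n,i}(\theta,T_i(z'))
\]
for all $i$, all $\theta\in N_i$ and all $z'\in W$ with $z'-z=o(n^{-1/2})$. The decision depends continuously on $(z,\alpha)$ and equals $\Xs(z)$ if $J=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$ and put $\theta_0=T_i(z_0)$. Near $\theta_0$, use the orthogonal projections onto the tangent spaces at $\theta_0$ as charts for $F_i$ and $S_i$. Let $H$ be the Hessian in (R2) at $z_0$. Its restriction to the tangent space of $S_i$ is $A_i(z_0)$. For $\zeta$ near $\zs(z_0)$, the function $\Phi(\zeta,\cdot)$ is strongly convex on a small ball in either chart. By the implicit function theorem, its minimizers $\vartheta^F(\zeta)$ and $\vartheta^S(\zeta)$ on these balls are interior and smooth in $\zeta$. We let $S_i'$ be the closed chart ball in $S_i$. At $\zeta=\zs(z)$ both minimizers equal $T_i(z)$, and both minima are zero.

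(a) Since $\zs$ is locally Lipschitz, so is $T_i=\vartheta^F\circ\zs$. By (R3), the weights solve a linear system with full column rank and Lipschitz coefficients. So $w_i$ and $\tau_i$ are Lipschitz. The optimal measure of Lemma~\ref{lem:prior}(b) solves the same system and therefore has the weights $w_i(z)$.

(b) We have $\delta_i(\zeta)=\Phi(\zeta,\vartheta^S(\zeta))=o(1)$. Restrict the integral to the chart ball of radius $n^{-2/5}$ around $\vartheta^S(\zeta)$, and expand $n\Phi$ to second order. The remainder is $O(n^{-1/5})$. The Hessian, the volume density and $f$ converge uniformly to their values at $(\zs(z),T_i(z))$. The Gaussian integral gives the claim.

(c) Let $g_i'$ be the gradients in (R3) and put $e:=\sum_j\tau_j\alpha_j$. If $J=1$, put $\xi=0$. Otherwise let $\xi$ be the least-norm solution, parallel to the face in (R3), of
\[
\langle g_i',\xi\rangle=e-\tau_i\alpha_i/w_i,\qquad i\in\cB(z).
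\]
A solution exists because the right-hand sides have $w$-mean zero, and $\sum_i w_ig_i'=0$ is the only linear relation among the $g_i'$. Put $x:=\Xs(z)+\xi$, which lies in $\cX$ for large $n$. At $\zs(z)$, the derivative of $\zeta\mapsto\Phi(\zeta,\vartheta^F(\zeta))$ in the direction $(\xi,e,0)$ is $(w_i/\tau_i)(e-\langle g_i',\xi\rangle)=\alpha_i$. Hence
\[
\Phi(\zeta,\vartheta^F(\zeta))=\alpha_i+o(1/n),\qquad\vartheta^F(\zeta)=T_i(z')+o(n^{-1/2}).
\]
Let $P$ be the nearest point map onto $F_i$. Let $\Pi$ be the orthogonal projection onto the tangent space of $F_i$ at $\theta_0$, followed by the $H$-orthogonal projection onto that of $S_i$. Given $\eps'\in(0,1)$, choose the neighborhoods so small that the Hessian in the chart of $F_i$ is at least $(1-\eps')H$. For $\theta\in N_i$, condition (R2) gives
\begin{align*}
\Phi(\zeta,\theta)\ge\Phi(\zeta,P\theta)&\ge\Phi(\zeta,\vartheta^F(\zeta))+\tfrac{1-\eps'}2\big|\Pi(P\theta-\vartheta^F(\zeta))\big|_H^2\\
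&\ge\alpha_i+\tfrac{(1-\eps')^2}2\big|\Pi(P\theta-T_i(z'))\big|_H^2-o(1/n).
\end{align*}
The last step uses $|y-y'|^2\ge(1-\eps')|y|^2-|y'|^2/\eps'$. The asserted inequality thus holds with
\[
\varphi_{n,i}(\theta,\vartheta):=\Big(\frac n{2\pi}\Big)^{s_i/2}\sup_W\sqrt{\det A_i}\ \exp\Big(-\frac{n(1-\eps')^2}2\big|\Pi(P\theta-\vartheta)\big|_H^2\Big).
\]
For small $S_i'$, the map $\Pi|_{S_i'}$ is injective with Jacobian at least $1-\eps'$. After this change of variables, the integral of the kernel is at most $(1-\eps')^{-s_i-1}\sup_W(\det A_i/\det A_i(z_0))^{1/2}$. This is at most $1+\eps$ when $\eps'$ and $W$ are small.
\end{proof}

By Vitali's covering theorem, countably many disjoint balls as in Lemma~\ref{lem:local}, each with closure in one patch, cover $\cR$ up to a null set. Replacing the patches by these balls changes allocations and profiles only on a null set. We make this replacement in each proof below.

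\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(a)}]
Fix $\eps\in(0,1)$ and use the balls of Lemma~\ref{lem:local} for this $\eps$.

\emph{Step 1: a compact set on which the allocation is continuous.}
Choose a compact $K\subseteq\{v_b<\infty\}$ that omits a subset of $\{v_b<\infty,\ |z|\le1/\eps\}$ of measure less than $\eps$. It meets finitely many balls, and we keep only their branches. By \eqref{eq:kraft}, the image of $b_i\,dz$ under $T_i$ is $f_i\cH^{s_i}$ for a Borel function $f_i\ge0$ that vanishes off $S_i'$. Moreover $\sum_{s_i=s}f_i\le1$ outside an $\cH^s$-null set. Set $f_i=0$ on the null set for $s=s_i$ and on every $S_j'$ with $s_j<s_i$. This leaves $f_i\cH^{s_i}$ unchanged and gives $\sum_if_i\le1$ everywhere.

Apply Lusin's theorem to the $b_i$ with Lebesgue measure, and to the $f_i$ with the sum of the images of Lebesgue measure under the $T_j$. After shrinking $K$ slightly, each $b_i$ is continuous on $K\cap W_i$, and all $f_i$ are continuous on the compact set $\Gamma:=\bigcup_jT_j(K\cap W_j)$. By uniform continuity there is $\eta>0$ such that
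\begin{equation}\label{eq:sup}
\sum_i\sup\{f_i(\vartheta):\vartheta\in\Gamma,\ |\vartheta-\theta|<\eta\}\le1+\eps,\qquad\forall\theta\in\Theta,
\end{equation}
where $\sup\emptyset=0$. We take $\eta$ so small that $N_i$ contains the $\eta$-neighborhood of $T_i(W_i)$ in $\Theta$. Let $\tilde b_i$ be a positive continuous extension of $b_i|_{K\cap W_i}$ to the ambient space.

\emph{Step 2: the rule.}
Tile $L$ by the cubes of Lemma~\ref{lem:vol}, and let $K_n$ be the union of the cubes $Q$ with $|Q\cap K|\ge(1-\eps)|Q|$. If $\bar Z_n\in K_n$, use the decision and certificate of Lemma~\ref{lem:local}(c) at the point $Z_n$, with
\[
n\alpha_i=\frac{k-s_i}2\log\frac n{2\pi}+\log\frac{\Lambda\,a_i(Z_n)}{\tilde b_i(Z_n)},\qquad\Lambda:=\frac{(1+\eps)^3}{(1-\eps)^2}.
\]
Otherwise use \eqref{eq:mix} with $\eps\rho_n$ in place of $\rho_n$. The second case contributes at most $\eps$ to \eqref{eq:load}.

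\emph{Step 3: feasibility.}
Let $\theta\in\Theta$, $\bar Z_n\in Q\subseteq K_n$ and $z\in Q\cap K$. Then $Z_n-z=o(n^{-1/2})$ and $\zeta_n=\zs(z)+o(1)$. If $|\theta-T_i(z)|\ge\eta$ for all $i\in\cB(z)$, then $\Phi(\zeta_n,\theta)\ge c_0$ for large $n$, by (R1) and compactness. Otherwise Lemma~\ref{lem:local}(c) applies. In both cases
\[
e^{-n\Phi(\zeta_n,\theta)}\le e^{-c_0n}+\frac{1+o(1)}\Lambda\Big(\frac{2\pi}n\Big)^{k/2}\sqrt{\det V(z)}\sum_{\substack{i\in\cB(z)\\|T_i(z)-\theta|<\eta}}b_i(z)\,\varphi_{n,i}(\theta,T_i(z)).
\]
Average over $z\in Q\cap K$, integrate against $\nu_n$ over $\{\bar Z_n\in Q\}$ using Lemma~\ref{lem:vol}, and sum over $Q$. The event $\{\bar Z_n\in K_n\}$ then contributes to \eqref{eq:load} at most
\[
o(1)+\frac{1+o(1)}{\Lambda(1-\eps)}\sum_i\int_{\{\vartheta\in\Gamma\cap S_i':\,|\vartheta-\theta|<\eta\}}\varphi_{n,i}(\theta,\cdot)f_i\,d\cH^{s_i}\le\frac{1-\eps}{1+\eps}+o(1),
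\]
by \eqref{eq:sup}. This bound is uniform in $\theta$, so \eqref{eq:load} holds for all large $n$.

\emph{Step 4: the excess.}
Let $z\in K$ be a density point of $K$ and $t>0$. A cube outside $K_n$ satisfies $|Q|\le|Q\setminus K|/\eps$. We may take Lemma~\ref{lem:vol} to have been applied to a compact neighborhood of $K$, and then
\[
\Q_z\big[\bar Z_n\notin K_n,\ |Z_n-z|\le t/\sqrt n\big]\le Cn^{k/2}\big|\{z'\in L\setminus K:|z'-z|\le(t+1)/\sqrt n\}\big|\to0.
\]
Thus $\bar Z_n\in K_n$ with probability tending to one. On this event $\cE_n=n\sum_i\tau_i(Z_n)\alpha_i$. Since the $\tau_i$ are Lipschitz,
\begin{equation}\label{eq:epsrule}
\cE_n-\gamma(z)\log\frac n{2\pi}-v_b(z)-\tau(z)\log\Lambda=o_P(1)\quad\text{under }\Q_z.
\end{equation}

\emph{Step 5: removing $\eps$.}
Carry out the construction for $\eps=2^{-l}$, $l\in\mathbb N$. By Egorov's theorem there are $n_1<n_2<\cdots$ with two properties. The $l$-th rule satisfies \eqref{eq:load} for $n\ge n_l$. Outside a subset of its set $K$ of measure $2^{-l}$, and for all $n\ge n_l$, the left side of \eqref{eq:epsrule} exceeds $1/l$ in absolute value with probability at most $1/l$. Use the $l$-th rule for $n_l\le n<n_{l+1}$, and \eqref{eq:mix} for $n<n_1$. This rule is feasible. By the Borel--Cantelli lemma, a.e.\ $z$ with $v_b(z)<\infty$ is omitted for only finitely many $l$. Since $\Lambda\to1$, the claim follows.
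\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(b)}]
\emph{Step 1: localization.}
For each ball $W$, Lemma~\ref{lem:prior}(c) provides $\eta_n\to0$ with $\eta_n\ge n^{-1/2}$ and $M_n\{z\in W,\ u\le G(x,z)-\eta_n\}\to0$. Put
\[
\cG_n(W):=\{(x,u,z):z\in W,\ G(x,z)-\eta_n<u\le\us(z)+\eta_n\}.
\]
On this set $G(x,z)\le\us(z)+2\eta_n$. By compactness and uniqueness of the minimizer, $\zeta=\zs(z)+o(1)$ uniformly on $\cG_n(W)$. Define
\begin{align*}
Y_{n,i}(\zeta)&:=\mathbf 1_{\cG_n(W_i)}(\zeta)\Big(\frac n{2\pi}\Big)^{(k-s_i)/2}a_i(z)\,e^{-n\delta_i(\zeta)},\\
b_{n,i}(z)&:=\E_{\Q_z}\big[Y_{n,i}(\zeta_n)\,\mathbf 1\{|Z_n-z|\le n^{-2/5}\}\big],\qquad z\in W_i\cap L.
\end{align*}

\emph{Step 2: the allocation.}
Take a finite set $\mathcal J$ of branches with the same dimension $s$. Put $S:=\bigcup_{i\in\mathcal J}S_i'$, and let $f>0$ be continuous. Integrate \eqref{eq:load} against $f\,d\cH^s$ over $S$. The sets $S_i'$ that belong to one ball are disjoint, so Lemma~\ref{lem:local}(b) gives
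\[
\int_Sf\,d\cH^s\ge(1-o(1))\sum_{i\in\mathcal J}\int f(T_i(z))\Big(\frac{2\pi}n\Big)^{k/2}\sqrt{\det V(z)}\;Y_{n,i}(\zeta)\,M_n(d\zeta).
\]
By \eqref{eq:taylor}, uniformly over the values $z\in W_i$ of $Z_n$,
\[
\int_{\{\mu\in W_i\cap L:\,|\mu-z|\le n^{-2/5}\}}f(T_i(\mu))\,e^{-nD(z\|\mu)}d\mu\le(1+o(1))f(T_i(z))\Big(\frac{2\pi}n\Big)^{k/2}\sqrt{\det V(z)}.
\]
Combining the two displays with Tonelli's theorem yields
\begin{equation}\label{eq:prekraft}
\limsup_{n\to\infty}\sum_{i\in\mathcal J}\int_{W_i}f(T_i(z))\,b_{n,i}(z)\,dz\le\int_Sf\,d\cH^s.
\end{equation}
In particular, each sequence $(b_{n,i})_n$ is bounded in $L^1$. By Koml\'os's theorem and a diagonal argument, there is one subsequence along which the Ces\`aro means of $b_{n,i}$ converge a.e.\ to a finite limit $b_i$, for every $i$. By Fatou's lemma, \eqref{eq:prekraft} holds with $b_i$ in place of $b_{n,i}$. As $f$ is arbitrary, the images of the measures $b_i\,dz$, $i\in\mathcal J$, sum to at most $\cH^s|_S$. Letting $\mathcal J$ increase shows that $b$ is an allocation.

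\emph{Step 3: the certificate.}
Fix $z\in W\cap L$ at which the Ces\`aro means converge and $\sum_nn^{-2}b_{n,i}(z)<\infty$ for all $i\in\cB(z)$. Almost every $z$ qualifies. Fix $t\in\R$, and let $\Omega_n$ be the event on which
\[
\cE_n\le\gamma(z)\log\frac n{2\pi}+t,\qquad|Z_n-z|\le n^{-2/5},\qquad\zeta_n\in\cG_n(W),\qquad\max_{i\in\cB(z)}Y_{n,i}(\zeta_n)\le n^3.
\]
The last three conditions remove only $o(1)$ from the $\Q_z$-probability of the first. This follows from Lemma~\ref{lem:vol}, the choice of $\eta_n$ and Markov's inequality.

We work on $\Omega_n$ and abbreviate $\delta_i=\delta_i(\zeta_n)$ and $\theta_i=T_i(Z_n)$. The inequality $\Phi(\zeta_n,\theta_i)\ge\delta_i$ reads
\[
U_n\ge g(X_n,\theta_i)-\ell^{-1}\big(\cI_{\theta_i}(Z_n)-r-\delta_i\big).
\]
Average with the weights $w_i(Z_n)$. By Lemma~\ref{lem:local}(a), replacing $X_n$ by $\Xs(Z_n)$ does not increase the averaged right side. Since $\delta_i=o(1)$,
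\begin{equation}\label{eq:lin}
U_n-\us(Z_n)\ge\sum_i\tau_i(Z_n)\,\delta_i\,\big(1+O(\delta_i)\big).
\end{equation}
The bound on $Y_{n,i}$ gives $\delta_i\ge-C\log n/n$. The left side of \eqref{eq:lin} is at most $C\log n/n$, and every $\tau_i$ is bounded away from zero. Hence $|\delta_i|\le C\log n/n$ for all $i$. Multiplying \eqref{eq:lin} by $n$ and using that the $\tau_i$ are Lipschitz, we find
\[
\cE_n\ge\gamma(z)\log\frac n{2\pi}+\sum_i\tau_i(z)\log\frac{a_i(z)}{Y_{n,i}(\zeta_n)}-o(1).
\]
Let $\Upsilon(y):=\prod_i(y_i/a_i(z))^{\tau_i(z)/\tau(z)}$, which is continuous and concave for $y\ge0$. We have shown that $\Upsilon((Y_{n,i}(\zeta_n))_i)\ge e^{-t/\tau(z)-o(1)}$ on $\Omega_n$. The inequalities of Markov and Jensen give
\[
\Q_z[\Omega_n]\le e^{t/\tau(z)+o(1)}\,\Upsilon\big((b_{n,i}(z))_i\big).
\]
The lower limit of the last factor is at most the lower limit of its Ces\`aro means along the subsequence. By concavity, this is at most $\Upsilon((b_i(z))_i)=e^{-v_b(z)/\tau(z)}$.
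\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dom}}]
(a) The first claim holds because $v_b>-\infty$. Under full rank, the coarea formula shows that the image of Lebesgue measure under $T_i$ has a finite $\cH^{s_i}$-density $f_i$. Number the branches by $i=1,2,\dots$. Then $b_i:=2^{-i}/(1+f_i\circ T_i)$ is a positive allocation.

(b) By (U) and the area formula, $b_i^\star:=\det(T_i'^\top T_i')^{1/2}$ is an allocation. Let $b$ be any allocation, and let $E\subseteq W_i\cap L$ be a compact set that avoids the null set in (U). Then
\[
\int_Eb_i\,dz\le\cH^k(T_i(E))=\int_Eb_i^\star\,dz.
\]
Hence $b_i\le b_i^\star$ a.e., and $v_b\ge v_{b^\star}=\kappa$. Now apply Theorem~\ref{thm:main}.

(c) By Theorem~\ref{thm:main}, the dominant profile equals $v_b$ a.e.\ for some allocation $b$. By (a), all $b_i$ are positive a.e. For a Borel set $E\subseteq W_i\cap L$, let $f_{i,E}\le1$ be the $\cH^{s_i}$-density of the image of $\mathbf 1_Eb_i\,dz$ under $T_i$. Then $f_{i,E}\circ T_i>0$ a.e.\ on $E$.

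Define $b'$ by $b_i'=b_i/(f_{i,E}\circ T_i)$ on $E$, by $b_j'=b_j$ on $E$ for the other branches of the same ball, and by zero elsewhere. The branches of one ball have disjoint images, so $b'$ is an allocation. Since $v_b\le v_{b'}$, we conclude that
\begin{equation}\label{eq:one}
f_{i,E}\circ T_i=1\quad\text{a.e.\ on }E.
\end{equation}
Now let $s_i=s_j$, and let $E\subseteq W_i\cap L$ and $E'\subseteq W_j\cap L$ be disjoint. By \eqref{eq:kraft}, $f_{i,E}+f_{j,E'}\le1$ outside an $\cH^{s_i}$-null set, whose preimages under $T_i$ and $T_j$ are null. By \eqref{eq:one}, the sets $T_i(E)$ and $T_j(E')$ become disjoint once null sets are removed from $E$ and $E'$.

Apply this to the countably many pairs cut out by disjoint rational balls. The case $i=j$ shows that each $T_i$ is injective off a null set. By the coarea formula, this forces $s_i=k$. All dimensions then agree, and the case $i\ne j$ completes the proof of (U).
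\end{proof}

\section*{Appendix}
Besides the theorems of Lusin, Egorov, Vitali and Rademacher, we use the following standard results.
\begin{itemize}
\item \emph{Alexandrov} \cite{EG}. A convex function has a second-order Taylor expansion at a.e.\ point.
\item \emph{Area and coarea} \cite{EG}. Let $T$ be a Lipschitz map from an open subset of $\R^k$ into an $s$-dimensional submanifold. If $s=k$ and $T$ is injective on a Borel set $E$, then $\cH^k(T(E))=\int_E\det(T'^\top T')^{1/2}dz$. If $T'$ has rank $s$ a.e., then preimages of $\cH^s$-null sets are null. If in addition $s<k$, then $T$ is not injective on any Borel set of positive measure.
\item \emph{Koml\'os} \cite{Kom}. A bounded sequence in $L^1$ of a finite measure has a subsequence all of whose subsequences converge a.e.\ in the Ces\`aro sense to the same integrable function.
\item \emph{Parametric transversality} \cite{GP}. If a smooth family of maps is a submersion in its parameter, then for a.e.\ parameter the map is transverse to a given submanifold.
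\end{itemize}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:vol}}]
Let $z_n\to z$ in $\cO$, and let $\tilde\nu_n$ be the image of $\nu_n$ under $y=\sqrt n(\bar Z_n-z_n)$. Fix a small $\eta>0$. Each density $e^{-nD(Z_n\|\mu)}$ integrates to one. By \eqref{eq:taylor}, the unit balls with center in $\{|y|\le\eta\sqrt n\}$ therefore have uniformly bounded $\tilde\nu_n$-mass.

Fix $y_0$ and take $\mu=z_n+y_0/\sqrt n$. On $\{|y|\le\eta\sqrt n\}$ the density is at most $Ce^{-c_0|y|^2}$, and the complement has vanishing $\Q_\mu$-probability by (III). So $y$ is tight under these laws, which proves the first claim. By tightness and \eqref{eq:taylor}, every vague limit point $\nu$ of $(\tilde\nu_n)$ satisfies
\[
\int\exp\big(-\tfrac12|y-y_0|^2_{V(z)^{-1}}\big)\,\nu(dy)=1\qquad\text{for all }y_0.
\]
Uniqueness of Laplace transforms gives $\nu(dy)=(2\pi)^{-k/2}\det V(z)^{-1/2}dy$. Since the convergent sequence $(z_n)$ was arbitrary, the second claim holds for cubes of side $\sigma/\sqrt n$, for every fixed $\sigma>0$. It remains true if $\sigma$ tends to zero sufficiently slowly.
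\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:generic}}]
Fix $z\in\cO$, and let $\Psi$ refer to the perturbed objective. Choose $J\le p+2$ and relatively open faces $E$ of $\cX$ and $F_1,\dots,F_J$ of $\Theta$. Consider the system
\[
\Psi(x,z,\theta_j)=u,\qquad\nabla_{F_j}\Psi(x,z,\theta_j)=0\quad(j\le J),\qquad\sum_jw_j\nabla_E\Psi(x,z,\theta_j)=0.
\]
The unknowns are $x\in E$, $u\in\R$, distinct points $\theta_j\in F_j$ and $w\in\R^J$ with $\sum_jw_j=1$. There are as many equations as unknowns.

Polynomials of degree $3J-1$ interpolate arbitrary $2$-jets at $J$ distinct points, and $y$ shifts $\sum_jw_j\nabla_x\Psi$ freely. By parametric transversality, for a.e.\ $(y,q)$ the Jacobian of the system is invertible at every solution, and no solution has any of the following properties:
\begin{enumerate}[label=(\roman*)]
\item some $w_j$ is zero;
\item some Hessian $\nabla^2_{F_j}\Psi(x,z,\theta_j)$ is singular;
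\item $\nabla_\theta\Psi(x,z,\theta_j)$ vanishes along a face strictly containing $\overline{F_j}$, or $\sum_jw_j\nabla_x\Psi(x,z,\theta_j)$ vanishes along a face strictly containing $\overline E$.
\end{enumerate}
Indeed, each property adds a condition of positive codimension. There are finitely many systems, and the set of exceptional triples $(z,y,q)$ is $\sigma$-compact. By Fubini's theorem, for a.e.\ $(y,q)$ these conclusions hold at a.e.\ $z$. Fix such a triple.

Let $x$ minimize $G(\cdot,z)$. By Lemma~\ref{lem:prior}(b) and Carath\'eodory's theorem applied to the gradients in $x$, there is a least favorable prior $\sum_jw_j\delta_{\theta_j}$ with at most $p+1$ atoms. It solves one of the systems. A further worst-case model could be added with weight zero, so by (i) there is none. By (ii), the Hessians along the $F_j$ are negative definite. By (iii), the linear function $\langle\nabla_\theta\Psi(x,z,\theta_j),\cdot\rangle$ is maximal on the polytope $\Theta$ exactly on $\overline{F_j}$. Hence
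\[
\langle\nabla_\theta\Psi(x,z,\theta_j),\theta-P\theta\rangle\le-c_0|\theta-P\theta|
\]
for $\theta\in\Theta$ near $\theta_j$, where $P$ is the projection onto $F_j$. At a worst-case model, the gradient of $\Phi$ in $\theta$ and its Hessian along $F_j$ are negative multiples of those of $\Psi$. This gives (R2). The columns of the Jacobian that belong to $w$ are independent, which gives the affine independence in (R3).

Any other minimizer of $G(\cdot,z)$ lies in $\overline E$ by (iii). The points near $x$ on the segment joining the two would solve the system with the same $u,w,\theta_j$. This contradicts invertibility, so the minimizer is unique.

By the implicit function theorem, the solution extends analytically to a neighborhood of $z$. All the strict inequalities above persist, so it remains the saddle point and (R1)--(R3) hold there. The analytic maps $T_j$ have locally constant rank outside a relatively closed null set. Near each remaining point, the constant rank theorem provides submanifolds $S_j\subseteq F_j$ onto which the $T_j$ are submersions. Vitali's covering theorem now yields the required disjoint patches.
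\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:loss}}]
Write $h(x)\in\R^d$ for the loss vector. Consider the problem with decision space $\mathcal Y:=\operatorname{conv}h(\cX)$ and the smooth objective $\langle y,\theta\rangle$. By convexity, every $y\in\mathcal Y$ lies componentwise above some $h(x)$. The new problem therefore has the same value $\us$, with minimizer $h\circ\Xs$. Every rule for the original problem gives a rule for the new one, and the rule of Theorem~\ref{thm:main}(a) keeps the decision $h\circ\Xs$ when $J=1$. It suffices to show that $\cO$ is a regular patch for the new problem and that $T$ is injective.

For $z\in\cO$, the function $\Xi(\theta,z):=\ell^{-1}(D(z\|\theta)-r)$ is strongly convex in $\theta$, locally uniformly in $z$, and infinite on the boundary of $\Delta_d$. Let $y$ minimize $G(\cdot,z)$. Its worst-case model $\theta$ is then unique and interior, and (R2) holds. Moreover $y=\nabla_\theta\Xi(\theta,z)$ up to a constant vector. By Lemma~\ref{lem:prior}(b), $y$ minimizes $\langle\cdot,\theta\rangle$ on $\mathcal Y$, so $y=h(x_\theta)$. For a second such triple $(z',y',\theta')$ with $z'$ near $z$, Lemma~\ref{lem:prior}(a) keeps $\theta'$ in a compact subset of $\cO$, and
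\[
0\ge\langle y-y',\theta-\theta'\rangle\ge c_0|\theta-\theta'|^2-C|z-z'|\,|\theta-\theta'|.
\]
So $\theta=T(z)$ is unique and locally Lipschitz. The same holds for $y$, which is determined by $\nabla_\theta\Xi(\theta,z)$ and $\langle y,\theta\rangle=c^\star(\theta)$. This proves (R1).

The stationarity condition can be written as
\[
z_l=\theta_l\big(1-\lambda(y_l-\langle y,\theta\rangle)\big),\qquad\lambda\,(\ell^{-1})'\big(D(z\|\theta)-r\big)=1.
\]
Given $\theta$, the vector $y=h(x_\theta)$ is fixed, and $z$ moves along a ray from $\theta$ as $\lambda>0$ grows. Along this ray $D(z\|\theta)$ is nondecreasing. Since $\ell^{-1}$ is convex, the left side of the second equation is strictly increasing in $\lambda$. Thus $\theta$ determines $\lambda$ and $z$, and $T$ is injective.

Finally, let $\ell(y)=y/\beta$, so that $\tau=\beta$ and $A=\nabla_\theta^2D(z\|\theta)$. In the first $d-1$ coordinates $\nabla_\theta D(z\|\theta)=V(\theta)^{-1}(\theta-z)$, and stationarity reads $\beta\nabla_\theta D(z\|\theta)=\nabla c^\star(\theta)$. Differentiation gives $T'=(A+R/\beta)^{-1}V(\theta)^{-1}$. Inserting this into \eqref{eq:kappa}, together with
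\[
\det V(z)=\prod_{l=1}^dz_l,\qquad\det A=\Big(\prod_{l=1}^d\frac{z_l}{\theta_l^2}\Big)\sum_{l=1}^d\frac{\theta_l^2}{z_l},
\]
yields \eqref{eq:loss}.
\end{proof}

\end{document}
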